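# Logarithmic Insertions, Power-Law Queries: An Exact Trade-off for Vector Search on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Faghfoor Maghrebi, Eslami and Dayan observed that, at fixed recall, the query cost of graph-based vector indexes grows like a power $N^c$ of the dataset size. Their theory concerns idealized graphs whose edges are chosen by exhaustive search. It leaves open whether a different index avoids the power law, what determines $c$, and how the constructions used in practice behave.

We study these questions in a model where construction learns the data through yes/no tests, such as distance comparisons, and a query pays only for the vectors it fetches. Let the query and $N=2^{\rho d}$ data points be uniform on the $d$-sphere, and ask for $k=N^{o(1)}$ neighbors at constant recall $\tau$. If each vector takes part in $\beta\log_2 N$ tests on average, the optimal query cost is $N^{c+o(1)}$, where
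$$c=\tfrac{1}{2\rho}\log_2\!\big(1+(4^{\rho}-1)\,4^{-\rho\beta/\tau}\big).$$
The lower bound is unconditional and covers data-dependent indexes with arbitrary adaptive search. For constant $k$, poly-logarithmic queries become possible at $\Theta(\log N\log\log N)$ tests per vector. We also give one fixed distribution in $\ell_2$ on which logarithmic insertion cost forces polynomial query cost at all large sizes.

Finally, we analyze HNSW and single-pass Vamana with any constant degree and construction beam width. On uniform spherical data, every search procedure on the finished graph needs $N^{1-o(1)}$ fetches for constant recall. This holds from $N=2^{\Theta(d)}$ up to $N=d^{\Omega(d)}$.

## 1 Introduction

A vector database spends effort when it inserts a vector and again when it answers a query. Graph-based indexes such as HNSW [2] and Vamana [3] are popular because both costs appear small. The HNSW paper argues, for low-dimensional data, that both are logarithmic in the dataset size $N$.

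**The Sublinear Power Law.** Faghfoor Maghrebi, Eslami and Dayan [1] tested this belief across dataset sizes. On most of their datasets, query cost at fixed recall grows like $N^c$ with $0<c<1$. They trace this to the *sparse regime*, in which intrinsic dimensionality is $\Theta(\log N)$, and place the end of that regime at $N=2^{\Theta(d)}$. Their fitted exponent rises with the recall target and falls with construction effort.

**What Remains Open.** The analysis in [1] treats particular graphs, built exactly or with an unbounded construction beam. It does not say whether another cheaply built index would scale better. The dependence of $c$ on recall and construction effort comes from regression. The analysis also does not reach a finite construction beam, where each edge depends on earlier, possibly unsuccessful, searches.

**Core Contribution: The Exact Trade-off.** We let construction perform arbitrary yes/no tests on the data. The *insertion cost* $b$ is the average number of tests in which a vector takes part. The *query cost* is the expected number of vectors fetched. Computation and storage are free, and logarithms are binary.

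Suppose the query and $N=2^{\rho d}$ points are uniform on the $d$-sphere, and we want $k=N^{o(1)}$ neighbors at constant recall $\tau$. We prove that the optimal query cost at $b=\beta\log N$ is $N^{c+o(1)}$, where
$$
c=c(\rho,\beta,\tau)=\frac{1}{2\rho}\log\!\Big(1+(4^{\rho}-1)\,4^{-\rho\beta/\tau}\Big). \tag{1}
$$
For every $\beta>0$ this exponent lies strictly between $0$ and $1$. Thus, on this data, **every index built with $O(N\log N)$ comparisons has polynomial query cost**. The optimum is attained by quantizing vectors separately and reranking, so adaptive navigation does not improve the exponent. Table 1 shows the full range (Section 4.2). Polynomial lower and sublinear upper bounds also hold when one fixed distribution in $\ell_2$ is sampled at growing sizes (Section 4.3).

**Table 1: Optimal query cost on uniform spherical data with $d=\Theta(\log N)$.**

| Insertion cost $b$ | Query cost at constant recall |
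|---|---|
| $o(\log N)$ | $N^{1-o(1)}$ |
| $\beta\log N$ | $N^{c(\rho,\beta,\tau)+o(1)}$ |
| $\omega(\log N)$ and $o(\log N\log\log N)$ | $N^{o(1)}$, but not poly-logarithmic |
| $C\log N\log\log N$, for a large constant $C$ | $O(k)$ |

**Additional Contribution: HNSW and Vamana.** We apply the same method to HNSW and single-pass Vamana, with any constant degree $M$ and any constant $ef_{\text{construction}}$. On uniform spherical data, constant recall requires $N^{1-o(1)}$ fetches, however $ef_{\text{search}}$ is tuned and even if beam search is replaced. The bound holds from $N=2^{\Theta(d)}$ up to $N=d^{\Omega(d)}$. For these constructions, the limiting exponent on the sphere is therefore $1$, and no transition occurs at $2^{\Theta(d)}$ (Section 5). All our results are asymptotic; Discussion 2 relates them to the measurements.

## 2 Background

**Graphs on Random Data.** Laarhoven [5] analyzes greedy search on near-neighbor graphs of spherical data. Prokhorenkova and Shekhovtsov [6] add long edges and beam search, mainly for $d\ll\log N$. Lu [7] studies the limits of graph search on the sphere, including near-neighbor graphs in logarithmic dimension. Bhamidi et al. [8] prove a logarithmic hop count in fixed dimension for a hierarchy inspired by HNSW. Our general lower bound makes no assumption about how edges are chosen.

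**Lower Bounds.** Indyk and Xu [9] give hard instances for popular implementations. Daliri et al. [10] rule out sublinear graph-based search on worst-case Euclidean inputs, with a weaker bound in logarithmic dimension. For random data, Andoni et al. [11] prove tight space–time bounds for data-independent filters. Cell-probe bounds [12] allow arbitrary indexes, but give at most about logarithmic query cost at near-linear space. We obtain polynomial bounds for data-dependent indexes by charging for construction instead of space. Borodin et al. [13] proved a preprocessing–query trade-off of this kind for comparisons on a line.

**Compressed Similarity Queries.** Information theory studies databases in which each vector is encoded separately [15–17]. The function in (1) is, after a change of variables, the Gaussian storage–identification curve from that setting [15, 16], and the random codebook that attains it is standard. The new step is to show that this curve also bounds indexes that are built jointly from all vectors and searched adaptively.

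**Tools on the Sphere.** Let $\sigma$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$. Let $C_u(x)$ be the cap of measure $u$ centered at $x$. A coordinate of a uniform point has density proportional to $(1-t^2)^{d/2-1}$. For $0\le h<1$ and large $d$, the measure $\operatorname{cap}(h)$ of $\{y:\langle x,y\rangle\ge h\}$ satisfies the standard bounds
$$
\tfrac1d(1-h^2)^{d/2}\ \le\ \operatorname{cap}(h)\ \le\ \tfrac12(1-h^2)^{d/2}. \tag{2}
$$

We also use the rearrangement inequality of Baernstein and Taylor [18]. If $K:[-1,1]\to[0,\infty)$ is bounded and nondecreasing, then among sets $F,S\subseteq\mathbb S^d$ of given measures, concentric caps maximize
$$\int_F\int_S K(\langle x,y\rangle)\,d\sigma(y)\,d\sigma(x).$$
Wu, Barnes and Özgür [19] use it in a similar way for the relay channel.

## 3 How Much a Construction Reveals

### 3.1 The Cost Model

The vectors $x_1,\dots,x_N$ and the query $q$ are independent samples from a distribution $\mu$ with no distance ties, almost surely. Let $\mathrm{NN}_k(q)$ be the set of indices of the $k$ vectors nearest to $q$. Throughout, $N\to\infty$, $k=N^{o(1)}$, and $\tau\in(0,1)$ is constant. An *index* consists of a builder and a searcher. They share a random seed $\omega$ that is independent of the data and the query.

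**Construction.** The builder performs an adaptive sequence of *tests*. A test names a nonempty set of vectors and returns any measurable Boolean function of them. A comparison of two distances from one point names three vectors, as does an application of the HNSW or Vamana pruning rule. A distance rounded to $w$ bits takes $w$ tests on two vectors. If $K_i$ is the number of tests that name $x_i$, the *insertion cost* is
$$b=\frac1N\sum_i\mathbb E K_i.$$
The *transcript* $W$ lists all tests and their answers.

**Free Information.** The builder and the searcher also receive two things at no cost:

- a *sample*, consisting of the vectors in an index set $U$ determined by the seed, with $\mathbb E|U|=o(N)$;
- a *hint* $Z$, which is any function of the dataset and seed that takes at most $N$ values.

The sample can train a codebook, and the hint can name an entry point such as the medoid.

**Search.** The searcher knows $q$, the seed, the sample, the hint and the whole transcript. It fetches vectors adaptively and sees each fetched vector exactly. The *query cost* $T$ is the expected number of vectors fetched. The *recall* is the expected fraction of $\mathrm{NN}_k(q)$ that is fetched. For beam search, $T$ is at most the expected number of distance computations, which is the cost measured in [1].

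Let $T^*(b)$ be the infimum of $T$ over indexes with insertion cost at most $b$ and recall at least $\tau$.

### 3.2 Reduction to One Vector

An early insertion can influence much of the final graph, and this influence is hard to follow. We avoid following it. Once all other vectors and the hint are fixed, the transcript depends on $x_i$ only through the answers to the tests that name $x_i$. Moreover, the searcher must decide to fetch $x_i$ before seeing it. To absorb the hint, we hide a small random set of vectors, as in Yao's argument for function inversion [14].

Let $J$ be uniform in $\{1,\dots,N\}$ and independent of the data, the seed and the query.

**Lemma 1 (Reduction to One Vector).** *Consider an index with insertion cost $b$, query cost $T$ and recall at least $\tau$. There are a random variable $Y$ and a set of queries $S$ determined by $Y$, such that $q$ is independent of $(x_1,\dots,x_N,J,Y)$ and:*

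*(a) $I(x_J;Y)\le b+1$;*

*(b) $\mathbb E\,\mu(S)\le T/N$;*

*(c) $\Pr[J\in \mathrm{NN}_k(q),\ q\in S]\ge \frac kN\big(\tau-o(1)-\frac{2T\log N}{N}\big)$.*

*Proof.* Put $m=\lceil\log N\rceil$. Let $R$ consist of $J$ and $m-1$ other indices chosen uniformly. Put $R'=R\setminus U$, and let $X_{\rm out}$ be the vectors outside $R'$.

If $J\in U$, let $Y$ be a fixed symbol and $S=\emptyset$. Otherwise let $Y=(\omega,R,J,X_{\rm out},Z,W)$, and let $S$ be the set of queries for which the first index of $R'$ to be fetched is $J$. Given $Y$ and a query, we can run the searcher until it first requests an index of $R'$. Hence $Y$ determines $S$.

(a) Fix $\omega$ and $R$. Given $X_{\rm out}$ and $Z$, every test that avoids $R'$ has a known answer. So $W$ is determined by the string of answers to the tests that meet $R'$. The possible strings are prefix-free, because they are the leaves of a decision tree. Their entropy is thus at most their expected length. The vectors of $R'$ are independent of each other and of $X_{\rm out}$, so
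$$
\sum_{i\in R'}I(x_i;X_{\rm out},Z,W)\le H(Z,W\mid X_{\rm out})\le\log N+\sum_{i\in R'}\mathbb E[K_i\mid\omega].
$$
Now $x_J$ is independent of $(\omega,R,J)$, and $J$ is uniform in $R$. Dividing by $m$ and averaging over $\omega$ and $R$ gives (a).

(b) We have $\mathbb E\mu(S)=\Pr[q\in S]\le\Pr[J\text{ is fetched}]=T/N$.

(c) With probability at least $\tau k/N$, the index $J$ lies in $\mathrm{NN}_k(q)$ and is fetched. In that case $q\in S$, unless $J\in U$ or another index of $R$ is fetched. Jointly with $J\in\mathrm{NN}_k(q)$, the first exception has probability $\frac kN\cdot\frac{\mathbb E|U|}{N}$. The second has probability at most $\frac kN\cdot\frac{(m-1)T}{N-1}$, because the search does not depend on $R$ or $J$. ∎

Call $\mu$ *homogeneous* if the measure of a ball centered on its support depends only on the radius, and does so continuously. For such $\mu$ we can replace nearest neighbors by a ball.

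**Lemma 2 (From Neighbors to Balls).** *In Lemma 1, let $\mu$ be homogeneous. Let $\kappa\ge1$ and $u=\kappa k/N<1$. Let $r$ be the radius of a ball of measure $u$, and let $\mathcal A$ be the event $\|q-x_J\|\le r$.*

*(a) $\Pr[\mathcal A]=u$. Given $\mathcal A$, the law of $(x_J,Y)$ is unchanged, and $q$ is drawn from $\mu$ restricted to the ball of radius $r$ around $x_J$.*

*(b) $\Pr[J\in\mathrm{NN}_k(q),\ \neg\mathcal A]\le k/(\kappa N)$.*

*(c) If $T\le N/\log^2N$, then*
$$
\tau-\frac1\kappa-o(1)\ \le\ \frac Nk\,\Pr[J\in\mathrm{NN}_k(q),\ \mathcal A,\ q\in S]. \tag{3}
$$

*Proof.* Part (a) holds because $\Pr[\mathcal A\mid x_J,Y]=u$. For (b), the measures of the balls around $q$ that just reach the data vectors are independent and uniform on $[0,1]$. The $k$-th smallest has mean $k/(N+1)$, so it exceeds $u$ with probability at most $1/\kappa$. Independently of this, $J\in\mathrm{NN}_k(q)$ with probability $k/N$. Part (c) follows from (b) and Lemma 1(c). ∎

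## 4 The Insertion–Query Trade-off

### 4.1 Anatomy of a Single Vector

Knowing $B$ bits about a vector confines it, roughly, to a region of measure $2^{-B}$. The searcher must then fetch it for queries near any typical point of that region. These queries fill a set that is larger than the vector's own neighborhood, of measure $u$, by the factor
$$
\Phi(u,B)=\Big(1+(u^{-2/d}-1)\,4^{-B/d}\Big)^{d/2}.
$$
Note that $\Phi$ decreases in $u$ and that $\Phi(u,B)\ge 2^{-B}/u$. Our estimates lose the factor $\Delta=\exp(3\sqrt{d\ln d})$. In this subsection $d$ is sufficiently large.

**Lemma 3 (Spreading).** *Let $u\le\frac12$ and $B\ge1$. Let $g:\mathbb S^d\to[0,2^B]$ satisfy $\int g\,d\sigma\le1$. If $\sigma(S)\le u\,\Phi(u,B)/\Delta$, then*
$$
\int g(x)\,\frac{\sigma(S\cap C_u(x))}{u}\,d\sigma(x)\le\frac4d .
$$

*Proof.* Put $v=2^{-B}$. The left side is linear in $g$ with nonnegative coefficients. It is therefore maximized by $g=\mathbf 1_F/v$ for some set $F$ of measure $v$. By rearrangement, we may take $F$ and $S$ to be caps with a common center $e$. It remains to bound $\Pr[y\in S]$ for $x$ uniform in $C_v(e)$ and $y$ uniform in $C_u(x)$.

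Write $s=\langle x,e\rangle$, $t=\langle x,y\rangle$, $\phi=\sqrt{1-s^2}$ and $\alpha=\sqrt{1-t^2}$. Then
$$\langle y,e\rangle=st+\alpha\phi\zeta,$$
where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. Put $\lambda=\sqrt{2\ln d/d}$. By (2), the bounds
$$
\phi^d\ge v/d,\qquad \alpha^d\ge u/d,\qquad |\zeta|\le\lambda
$$
fail with probability at most $1/d$, $1/d$ and $2/d$, respectively. We show that $y\notin S$ when all three hold.

Let $Q=1-s^2t^2=\alpha^2+\phi^2-\alpha^2\phi^2$. Since $Q\ge\alpha\phi$,
$$
1-\langle y,e\rangle^2\ge Q\,(1-2|\zeta|-\zeta^2)\ge Q\,(1-3\lambda).
$$
Since $Q$ increases in $\alpha$ and in $\phi$,
$$
Q\ge d^{-2/d}\big(u^{2/d}+v^{2/d}-(uv)^{2/d}\big)=\big(u\,\Phi(u,B)/d\big)^{2/d}.
$$
The cap $S$ is smaller than a hemisphere, because $u\,\Phi(u,B)\le1$. If it contained $y$, then (2) would give
$$\sigma(S)\ge d^{-2}(1-3\lambda)^{d/2}\,u\,\Phi(u,B).$$
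The prefactor is $\exp\big(-(3/\sqrt2+o(1))\sqrt{d\ln d}\big)$, which exceeds $1/\Delta$. This contradicts the assumption on $S$. ∎

**Lemma 4 (One-Vector Bound).** *Let $z\sim\sigma$ and $I(z;Y)\le b+1$. Let the set $S$ and the number $0<u\le u_0\le\frac12$ be determined by $Y$, with $u_0$ deterministic. Given $(z,Y)$, let $z'$ be uniform in $C_u(z)$. For every $B\ge1$ there is an event $\mathcal G$, determined by $(z,Y)$, such that*
$$
\Pr[\mathcal G]\le\frac{b+2}{B},\qquad
\Pr[z'\in S,\ \neg\mathcal G]\le\frac4d+\frac{\Delta}{\Phi(u_0,B)}\,\mathbb E\frac{\sigma(S)}u .
$$

*Proof.* Let $g_Y$ be the density of $z$ given $Y$ with respect to $\sigma$, and let $\mathcal G=\{g_Y(z)>2^B\}$. The variable $\log g_Y(z)$ has mean $I(z;Y)$. Its negative part has mean at most $1$, because $t\log(1/t)\le1$ on $[0,1]$. Markov's inequality for its positive part gives the first bound.

If $\sigma(S)/u\le\Phi(u_0,B)/\Delta$, apply Lemma 3 to $g_Y\mathbf 1[g_Y\le2^B]$. It shows that $\Pr[z'\in S,\neg\mathcal G\mid Y]\le4/d$. Markov's inequality bounds the probability of the remaining values of $Y$. ∎

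The following consequence is loose in its constants, but it holds at every dataset size.

**Corollary 5 (Coarse Bound).** *Let $\mu=\sigma$ and $d\to\infty$. Put $u=4k/(\tau N)$ and $B=16(b+2)/\tau^2$. Every index with insertion cost $b$ and recall at least $\tau$ eventually satisfies*
$$
T\ge\min\Big\{\frac N{\log^2N},\ \frac{\tau k\,\Phi(u,B)}{3\Delta}\Big\}
\ge\min\Big\{\frac N{\log^2N},\ \frac{\tau^2N\,2^{-B}}{12\Delta}\Big\}.
$$

*Proof.* Assume $T\le N/\log^2N$ and take $\kappa=4/\tau$. The right side of (3) is at most $\kappa\Pr[q\in S\mid\mathcal A]$. Apply Lemma 4 conditionally on $\mathcal A$, with $z=x_J$ and $z'=q$. With Lemma 1, this gives
$$
\frac{3\tau}4-o(1)\le\frac\tau4+\frac{4\kappa}d+\frac{\Delta\,T}{k\,\Phi(u,B)}.
$$
The first inequality follows. The second uses $\Phi(u,B)\ge2^{-B}/u$. ∎

### 4.2 Sparse Regime

In this subsection $\mu=\sigma$ and $N=2^{(\rho+o(1))d}$ for a constant $\rho>0$. Put $a=\sqrt{1-4^{-\rho}}$. By (2), a cap of measure $N^{-1+o(1)}$ has height $a+o(1)$. In particular, with probability $1-o(1)$, all $k$ true neighbors have inner product at least $a-o(1)$ with the query.

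A builder might try to concentrate its tests on vectors that are the answer to unusually many queries. To get the exact dependence on recall, we show that almost all vectors are equally popular.

**Lemma 6 (Equal Popularity).** *Let $u=\sqrt d\,k/N$ and $V=\sigma\{q\in C_u(x_J):J\in\mathrm{NN}_k(q)\}$. Then $\mathbb E\,|NV/k-1|\to0$.*

*Proof.* By Lemma 2(b), $\mathbb EV=(1-o(1))k/N$. It suffices to show $\operatorname{Var}V=o(k^2/N^2)$.

By symmetry we may fix $x_J=x$. Let $q,q'$ be independent and uniform in $C_u(x)$. Let $D,D'$ be the caps centered at $q,q'$ that have $x$ on their boundary. Write $\#D$ for the number of other data vectors in $D$, and let $p(q)=\Pr[\#D<k\mid q]$. Then
$$
\mathbb EV=u\,\mathbb E\,p(q),\qquad \mathbb EV^2=u^2\Pr[\#D<k,\ \#D'<k].
$$

Fix a small $\eta>0$. By (2), except with probability $2^{-\Omega(d)}$, both $\langle q,x\rangle$ and $\langle q',x\rangle$ are within $\eta$ of $a$, and $\langle q,q'\rangle\le a^2+4\eta$. In that case $D\cap D'$ lies in a cap around the direction of $q+q'$, of height
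$$\frac{2(a-\eta)}{\sqrt{2+2a^2+8\eta}}.$$
For small $\eta$ this is a constant larger than $a$. So $D\cap D'$ contains another data vector with probability $2^{-\Omega(d)}$.

Given $\#D=j$, the count $\#(D'\setminus D)$ is binomial with $N-1-j$ trials. The events $\#D<k$ and $\#(D'\setminus D)<k$ are therefore negatively correlated. For such $q,q'$ we obtain
$$
\Pr[\#D<k,\ \#D'<k\mid q,q']\le p(q)\big(p(q')+2^{-\Omega(d)}\big).
$$
Hence $\mathbb EV^2\le(\mathbb EV)^2+u^22^{-\Omega(d)}$, as required. ∎

**Theorem 7 (Exact Trade-off).** *Let the data and the query be uniform on $\mathbb S^d$, with $N=2^{(\rho+o(1))d}$ and $k=N^{o(1)}$. For constants $\rho>0$, $\beta\ge0$ and $\tau\in(0,1)$,*
$$
T^*(\beta\log N)=N^{c(\rho,\beta,\tau)+o(1)},
$$
*where $c$ is given by (1).*

*Proof.* **Lower bound.** Since $c\le1$, we may assume $T\le N/\log^2N$. Fix $\eta>0$, and put $\kappa=\sqrt d$, $u=\kappa k/N$ and $B=(\beta/\tau+\eta)\log N$. Let $\mathcal G$ be the event of Lemma 4 for $(x_J,Y)$. We split the right side of (3) according to $\mathcal G$.

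The query is independent of the data, $J$ and $Y$. By Lemma 6, the part on $\mathcal G$ is therefore at most
$$
\frac Nk\,\mathbb E[V\mathbf 1_{\mathcal G}]\le\Pr[\mathcal G]+o(1)\le\frac{\beta}{\beta/\tau+\eta}+o(1).
$$
The constant on the right is smaller than $\tau$. By Lemmas 1, 2(a) and 4, the part off $\mathcal G$ is at most
$$
\kappa\Pr[q\in S,\neg\mathcal G\mid\mathcal A]\le\frac4{\sqrt d}+\frac{\Delta\,T}{k\,\Phi(u,B)}.
$$
Thus (3) gives $T=\Omega(k\,\Phi(u,B)/\Delta)$. We have $\Delta=N^{o(1)}$ and $u^{-2/d}\to4^\rho$. It follows that $T\ge N^{c(\rho,\beta+\eta\tau,\tau)-o(1)}$. Now let $\eta\to0$.

**Upper bound.** For $\beta=0$, fetch everything. Otherwise fix $\tau'\in(\tau,1)$, and put $B=\lfloor\beta\log N/\tau'\rfloor$ and $f=\sqrt{1-4^{-\rho\beta/\tau'}}$. Draw $2^B$ independent uniform codewords from the seed. For each $i\le\tau'N$, learn the codeword $y_i$ nearest to $x_i$, using $B$ tests on $x_i$ alone. The insertion cost is at most $\beta\log N$. For a small $\eta>0$, the searcher fetches each encoded $x_i$ with $\langle q,y_i\rangle\ge af-\eta$.

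Condition on the data and the query. By (2), $\langle x_i,y_i\rangle\to f$ in probability. The component of $y_i$ orthogonal to $x_i$ has a uniform direction. Hence $\langle q,y_i\rangle=f\langle q,x_i\rangle+o(1)$ with probability $1-o(1)$. An encoded true neighbor is therefore fetched with probability $1-o(1)$, and the recall tends to $\tau'>\tau$.

Since $q$ is independent of $y_i$, we have $T\le N\operatorname{cap}(af-\eta)$. Finally,
$$4^\rho(1-a^2f^2)=1+(4^\rho-1)4^{-\rho\beta/\tau'}.$$
Apply (2), and let $\eta\to0$ and $\tau'\to\tau$. ∎

The upper bound uses general tests. Distance comparisons alone already give a sublinear power law, through Charikar's hyperplane signatures [20].

**Proposition 8 (Comparisons Suffice).** *In the setting of Theorem 7 with $\beta>0$, some index built only from distance comparisons has insertion cost at most $\beta\log N$, recall $1-o(1)$, and query cost at most $N^{c'+o(1)}$. Here $c'<1$, and $c'\to0$ as $\beta\to\infty$.*

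*Proof.* Put $n=\lfloor\beta\log N/3\rfloor$, and use $x_1,\dots,x_{2n}$ as pivots. For every other vector and every $j\le n$, test whether it is closer to $x_{2j-1}$ than to $x_{2j}$. The searcher fetches the pivots and computes the same bits for $q$. The bisectors are independent uniform hyperplanes through the origin. So for a non-pivot at angle $\psi$ from $q$, the bits differ independently with probability $\psi/\pi$.

Let $\theta=\arccos a$, and choose $\eta>0$ with $\theta+2\pi\eta<\pi/2$. Fetch every vector that differs from $q$ in at most $(\theta/\pi+\eta)n$ bits. With probability $1-o(1)$, the $k$ nearest non-pivots have angle at most $\theta+o(1)$. By Hoeffding's inequality, the recall is $1-o(1)$, and
$$
T\le2n+N\sin^d(\theta+2\pi\eta)+Ne^{-2\eta^2n}=N^{1-\Omega(1)}.
$$
Since $N\sin^d\theta=N^{o(1)}$, the exponent becomes arbitrarily small if we first take $\eta$ small and then $\beta$ large. ∎

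We next locate the insertion cost at which poly-logarithmic queries become possible.

**Theorem 9 (The Price of Poly-logarithmic Queries).** *In the setting of Theorem 7, there is a constant $C$ such that, for large $d$,*
$$
T^*\big(\tfrac{\tau^2}{100}\,d\log d\big)\ge\exp(d^{2/3})
\qquad\text{and}\qquad
T^*(C\,d\log d)=O(k).
$$

*Proof.* For the first bound, apply Corollary 5. There $B\le0.16\,d\log d+O(1)$, so $4^{-B/d}=\Omega(d^{-0.32})$. Hence $\Phi(u,B)=\exp(\Omega(d^{0.68}))$, which dominates $\Delta\exp(d^{2/3})$.

For the second, learn every coordinate to within $d^{-2}$, using $O(d\log d)$ tests per vector. This determines each $\langle q,x_i\rangle$ to within $1/(2d)$. Choose $h$ with $\operatorname{cap}(h)=k/((1-\tau)N)$, and fetch every vector whose estimate is at least $h-1/(2d)$. By Lemma 2(b), the recall is at least $\tau$.

We have $T\le N\operatorname{cap}(h-1/d)$. Since $h\to a<1$, the coordinate density varies by a bounded factor on $[h-1/d,\,h+1/d]$. So $\operatorname{cap}(h-1/d)=O(\operatorname{cap}(h))$, and $T=O(k)$. ∎

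***Discussion 1:* Scope of the Model.** Free computation strengthens our lower bounds. It also means that our upper bounds count fetches and are not running times. Tests have finite output, so the model does not cover a builder that reads and uses all coordinates to unlimited precision. Distances may still be compared exactly. For builders restricted to comparisons, the optimal exponent lies between $c$ and $c'$, and we have not determined it.

### 4.3 A Fixed Distribution

So far the distribution has changed with $N$, whereas the experiments of [1] subsample one dataset. We now show that a single distribution forces a power law at all large sizes.

Let $\mu_\infty$ be the law of $x=(2^{-j}z_j)_{j\ge1}\in\ell_2$, where the blocks $z_j$ are independent and $z_j$ is uniform on $\mathbb S^{2^j}$. Rotations of the blocks show that $\mu_\infty$ is homogeneous. The measure $m_j$ of a ball of radius $2^{-j}$ satisfies
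$$
2^{-48\cdot2^j}\le m_j\le(3/4)^{2^{j-1}}. \tag{4}
$$

For the upper bound, the $j$-th blocks of the center and of a point in the ball have inner product at least $1/2$. Now apply (2).

For the lower bound, require the $i$-th blocks to be within $\delta_i=2^{2(i-j)-3}$ of each other for all $i\le j+2$. These blocks contribute at most $4^{-j}/3$ to the squared distance, and the later blocks at most $4^{-j}/12$. By the volume bound for nets, $\mathbb S^{2^i}$ is covered by $(4/\delta_i)^{2\cdot2^i}$ caps of Euclidean radius $\delta_i$. Substituting $s=j+2-i$ gives
$$\log(1/m_j)\le8\cdot2^j\sum_{s\ge0}(2s+1)2^{-s}=48\cdot2^j.$$

A small ball of radius $r$ thus has measure $2^{-\Theta(1/r)}$. Nearest neighbors lie at distance $\Theta(1/\log N)$, and multiplying this radius by a large constant multiplies the measure by $N^{\Theta(1)}$. In this sense the intrinsic dimensionality of $\mu_\infty$ at size $N$ is $\Theta(\log N)$, which is the growth reported in [1].

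**Theorem 10 (A Power Law at All Large Sizes).** *Let the data and the query be drawn from $\mu_\infty$, with $k=N^{o(1)}$. For all constants $\beta>0$ and $\tau\in(0,1)$, there are $0<c_1\le c_2<1$ such that, for all large $N$,*
$$N^{c_1}\le T^*(\beta\log N)\le N^{c_2}.$$

*Proof.* **Lower bound.** Assume $T\le N/\log^2N$, and take $\kappa$, $u$ and $B$ as in Corollary 5. Let $j$ be the largest integer with $2^{-48\cdot2^j}\ge u$, and put $d=2^j=\Theta(\log N)$. By (4), we can take $r\le2^{-j}$ in Lemma 2. We work conditionally on $\mathcal A$.

Write $x_J=(z,w)$ and $q=(z',w')$, where $z,z'\in\mathbb S^d$ are the unscaled $j$-th blocks and $w,w'$ are the remaining coordinates. Let $\nu$ be the law of $w$. Given $w$, $w'$ and $z$, the ball condition confines $z'$ to a cap around $z$ of Euclidean radius at most $1$. The measure $u'$ of this cap depends only on $(w,w')$, and $u'\le u_0:=(3/4)^{d/2}$.

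Given $(z,w,Y)$, the vector $w'$ has density $u'/u$ with respect to $\nu$. This density does not involve $z$ or $Y$. Put $Y'=(Y,w,w')$ and $S'=\{y:(y,w')\in S\}$. Then
$$
I(z;Y')=I(z;Y\mid w)\le b+1,\qquad
\mathbb E\frac{\sigma(S')}{u'}\le\frac{\mathbb E\,\mu_\infty(S)}u\le\frac T{Nu}.
$$
Given $(z,Y')$, the block $z'$ is uniform in $C_{u'}(z)$, and $q\in S$ exactly when $z'\in S'$. So Lemma 4 applies, and the calculation in Corollary 5 yields $T\ge\tau k\,\Phi(u_0,B)/(3\Delta)$. Since $B=O(d)$,
$$\Phi(u_0,B)=\big(1+\tfrac13\,4^{-B/d}\big)^{d/2}=N^{\Omega(1)}.$$

**Upper bound.** Let $j$ be the largest integer with $2^{-48\cdot2^j}\ge N^{-1/2}$, and put $d=2^j=\Theta(\log N)$. By (4), with probability $1-o(1)$ all true neighbors are within $2^{-j}$ of the query. Their $j$-th blocks then have inner product at least $1/2$ with the query's.

Encode the $j$-th block of every vector with $\lfloor\beta\log N\rfloor$ bits, as in Theorem 7. With probability $1-o(1)$, a block has inner product at least some constant $f_0>0$ with its codeword. Fetch every vector whose codeword has inner product at least $f_0/4$ with the query's block. As in Theorem 7, the recall is $1-o(1)$, and $T\le N(1-f_0^2/16)^{d/2}=N^{1-\Omega(1)}$. ∎

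## 5 How HNSW and Vamana Scale

We return to uniform data on $\mathbb S^d$. With constant build parameters, we show that the searches made during construction stop after few improvements. The graph can then be built at insertion cost $o(\log N)$, and Corollary 5 applies.

**Sweeps.** Beam search for a point $x$ keeps a list of bounded width and repeatedly expands its closest unexpanded member. An out-neighbor enters the list if there is room. If the list is full, the out-neighbor enters only if it is closer to $x$ than the farthest member, which is then *evicted*. A *sweep* is a beam search of fixed width on one or more consecutive layers. It carries its list from each layer to the next one down, where all members count as unexpanded again.

**Setting.** Fix constants $M$, $L$ and $0\le p<1$. An *incremental construction* works as follows.

1. The first point is arbitrary and may depend on the dataset. The others are inserted once each, in an order given by the seed.
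2. The seed gives each point a level, with $\Pr[\text{level}\ge j]=p^j$ for $j\ge1$. Layer $j$ is a directed graph of out-degree at most $M$ on the inserted points of level at least $j$.
3. To insert $x$ at level $\ell$, a sweep of width $1$ descends from the entry point through the layers above $\ell$. Sweeps of width at most $L$ then search each existing layer among $\ell,\dots,0$ once, starting from the entry point or from points already found. Each layer is searched before $x$ is added to it.
4. In each layer up to $\ell$, the edges are updated using $O(1+e)$ tests on $O(1)$ vectors each, where $e$ is the number of expansions just made in that layer.

HNSW [2] has this form, with $L=ef_{\text{construction}}$ and $M$ its largest degree cap. Step 4 covers its neighbor selection, reverse edges and re-pruning. Taking $p=0$ gives single-pass Vamana, grown from one point by the insertion rule of [3, 4], for any pruning parameter $\alpha$.

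For the rest of this section, fix $\rho>0$ and assume
$$
2^{\rho d}\le N\le d^{\,d/(10(L+5))}. \tag{5}
$$
Put $n=\lceil3(L+5)\log N/\log d\rceil$. For large $d$, we have $\rho d/\log d\le n\le d/2$. With probability $1-o(1)$, the highest level $\Lambda$ is $O(\log N)$. In that case
$$
\binom{\Lambda+n}{n}\le\big(O(\log d)\big)^n. \tag{6}
$$

**Lemma 11 (General Position).** *Under (5), with probability $1-o(1)$, the Gram matrix $\Gamma$ of every $n$ distinct data points satisfies $\sqrt{\det\Gamma}\ge d^{-n/8}$.*

*Proof.* For a fixed tuple, $\sqrt{\det\Gamma}=\prod_js_j$, where $s_j$ is the distance from the $j$-th point to the span of the earlier ones. The $s_j$ are independent. We have $s_1=1$, and $s_j^2\sim\mathrm{Beta}\big(\frac{d+2-j}2,\frac{j-1}2\big)$ for $j\ge2$. For $t=\lfloor d/8\rfloor$ and $j\le d/2$,
$$
\mathbb E\,s_j^{-2t}=\prod_{i=1}^t\frac{d+1-2i}{d+2-j-2i}\le4^t.
$$
By Markov's inequality, the tuple fails with probability at most $(4d^{-1/4})^{tn}$. There are at most $N^n$ tuples, and $N\le d^{d/60}$. Since $(4d^{-1/4})^t=d^{-d/32+o(d)}$, the union bound is $o(1)$. ∎

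**Lemma 12 (Short Sweeps).** *Under (5), with probability $1-o(1)$, no sweep of the construction makes $n$ evictions.*

*Proof.* Fix a seed for which (6) holds, the index of the first point, and one insertion. Condition on the earlier points, and suppose that they satisfy the bound of Lemma 11. The current graph is now fixed, and the new point $x$ is uniform on the sphere.

We first count the sequences $e_1,\dots,e_n$ that could be the first $n$ points evicted by a sweep on this graph. Specify the list and the point being expanded just before the first eviction, in at most $(N+1)^{L+1}$ ways. Specify the layers of the evictions, in at most $\binom{\Lambda+n}{n}$ ways.

From then on, the list changes only through evictions. At each eviction, the point being expanded is thus either the same as at the previous eviction or a member of the current list. There are at most $L+1$ choices for this point, $M$ for the entering neighbor, and $L$ for the evicted member. By (6), the number of sequences is at most
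$$(N+1)^{L+1}\big(O(\log d)\big)^n.$$

Each evicted point is the worst in its list. Hence the $e_i$ are distinct, and
$$
\langle x,e_1\rangle<\langle x,e_2\rangle<\dots<\langle x,e_n\rangle. \tag{7}
$$
To bound the probability of (7) for a fixed sequence, write $x=G/\|G\|$ for a standard Gaussian $G\in\mathbb R^{d+1}$. The event $\|G\|\le D:=\sqrt{2(d+1)}$ is independent of $x$ and has probability at least $1/2$. On this event, (7) places the vector $(\langle G,e_i\rangle)_{i\le n}$ in a region of volume $(2D)^n/n!$. That vector has density at most $(\det\Gamma)^{-1/2}\le d^{n/8}$. So (7) has probability at most
$$
\frac{2\,(2D)^n\,d^{n/8}}{n!}=\big(O(d^{5/8}/n)\big)^n\le d^{-(3/8-o(1))n}.
$$

Summing over sequences, some sweep of this insertion makes $n$ evictions with probability at most
$$(N+1)^{L+1}d^{-n/3}\le(N+1)^{L+1}N^{-(L+5)}\le N^{-3}.$$
Take a union bound over the $N$ insertions and the $N$ possible first points, and apply Lemma 11. ∎

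**Theorem 13 (Constant Build Parameters Give Near-Linear Queries).** *Let the data and the query be uniform on $\mathbb S^d$, with $N$ as in (5) and $k=N^{o(1)}$. Build a graph by an incremental construction with constant $M$, $L$ and $p$, such as HNSW or single-pass Vamana. Every search procedure that sees the query, the finished graph and the vectors it fetches, and that attains constant recall $\tau>0$, has*
$$
T\ge N^{1-O(\log\log d/\log d)}.
$$

*Proof.* We simulate the construction in the model of Section 3.1. Let the hint be the first point. Put $j_0=\lceil\log d\rceil\le n$, and let the sample consist of the points of level at least $j_0$. Its expected size is $p^{j_0}N=o(N)$. The builder gives up if (6) fails or if a sweep reaches $n$ evictions. By Lemma 12, this has probability $o(1)$.

Consider the insertion of a point $x$ of level $\ell$. In the layers at or above $j_0$, the sweep of width $1$ involves only $x$ and sample vectors. Unless the builder gives up, it makes fewer than $n$ moves there. Each move is described by a layer and an out-edge. Counting "give up" as one outcome, this part of the sweep has at most $\binom{\Lambda+n}n(M+1)^n+1$ outcomes. By (6), the builder can learn the outcome with $O(n\log\log d)$ tests that name only $x$.

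The rest of that sweep makes at most $j_0+n$ expansions. Each of the layers $\ell,\dots,0$ takes at most $L+n$ expansions. An expansion needs $O(1)$ comparisons. Together with the edge updates, these steps cost $O((\ell+1)n)$. Levels have bounded mean, so
$$
b=O(n\log\log d)=O\Big(\log N\cdot\frac{\log\log d}{\log d}\Big).
$$

The searcher reconstructs the graph from the transcript and runs the given search procedure. It does nothing if the builder gave up. This index has query cost at most $T$, and its recall is eventually at least $\tau/2$. Corollary 5 gives
$$T\ge\min\{N/\log^2N,\ N\,2^{-O(b+1)}/\Delta\}.$$
Since $\log N\ge\rho d$, both $\Delta$ and $\log^2N$ are $N^{O(1/\log d)}$. ∎

***Discussion 2:* Relation to the Measurements.** The exponent (1) rises with recall and falls with construction effort, as the fitted exponents of [1] do. It is not a numerical prediction for those experiments. On their 64-dimensional uniform dataset, the build parameters are comparable to the dimension or larger, which is far from our asymptotic setting. Theorem 13 says that exponents bounded below $1$ cannot persist on uniform data when $d$ and $\log N$ grow together and the build parameters stay fixed. To keep a sublinear power law there, tuning $ef_{\text{search}}$ is not enough.

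***Discussion 3:* Other Constructions.** Theorem 13 uses the independence of each new point from the current graph. It does not cover the original two-pass version of Vamana, or build parameters that grow with $N$. Theorem 7 still applies to both: in the sparse regime, they have polynomial query cost whenever they make $O(N\log N)$ comparisons. By Theorem 9, a bound that charges only for tests and fetches cannot go beyond insertion cost of order $\log N\log\log N$. Whether beam search obeys a power law on every graph built at poly-logarithmic insertion cost is not settled here.

## 6 Conclusion

On uniform data in logarithmic dimension, a power law in query cost is forced by logarithmic insertion cost. It holds for every index built from yes/no tests, and its optimal exponent is an explicit function of the data density, the insertion cost and the recall. The reason is that the decision to fetch a vector can rest only on the few bits that construction learned about it. HNSW and single-pass Vamana with constant build parameters learn $o(\log N)$ bits about a typical vector. Their query cost on this data is therefore nearly linear, well beyond the sparse regime.
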